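\documentclass[12pt]{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}

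\title{Neutral-Factor Removal Squares the Sample Complexity of
Shapley Attribution for HSIC and MMD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley values of the Hilbert--Schmidt Independence Criterion (HSIC) and the
Maximum Mean Discrepancy (MMD) can be computed exactly for product kernels.
PKeX-Shapley does this by setting the kernel factor of each absent feature to
one. We determine the statistical cost of that choice, and how much of it can
be recovered. Suppose that a binary label depends on $q\ge2$ of $d$ independent
features through a pure interaction. With $o(d^{q-1})$ samples, the exact
attributions order an active and an inactive feature no better than a coin
toss. For a Boolean parity of strength $\rho$, recovery has the sharp threshold
$2\rho^{-2}\binom{d}{q-1}\log d$, even if an oracle selects the bandwidth. We
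then show that setting absent factors to one half, at a bandwidth that does not
depend on $q$, lowers the sample size for consistent ordering to order
$d^{(q-1)/2}$, at no extra computational cost. Finally, we prove that the
exponent $(q-1)/2$ cannot be improved by any feature score that is a quadratic
form in the labels. This class covers every linear attribution rule for HSIC,
with any kernel and removal operator chosen from the unlabeled data.
\end{abstract}

\section{Introduction}

Kernel discrepancies such as HSIC~\citep{hsic} and MMD~\citep{mmd} respond to
dependence that no single variable reveals. This makes it attractive to divide
them among the variables by the Shapley
value~\citep{shapley,fryer,daveiga}. A feature that matters only jointly with
others should then receive credit, although marginal screening would miss it.
\citet{pkex} made this approach practical for product kernels. Their method,
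PKeX-Shapley, replaces the kernel factor of an absent feature by the
\emph{neutral factor} $1$ and obtains all $d$ attributions with $O(d^2)$
operations per kernel entry. They propose the resulting values for feature
selection and for locating distribution shift. Quadrature has since made the
computation faster still~\citep{quadrashap}.

Exact computation leaves two statistical questions open. The first is how many
samples are needed before the attributions single out the features of an
interaction. The second is how far that number can be lowered by changing the
kernel, the removal operator, or the attribution rule. Sufficient sample sizes
are known for other kernel procedures. For a pure interaction of order $q$,
\citet{liuruan} maximize a kernel dependence measure over feature weights and
use about $d^{2(q-1)}\log d$ samples. \citet{irkm} reweight kernel ridge
regression by its derivatives and use $d^{q-1+\delta}$ samples, for any
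$\delta>0$. For the harder task of finding an unknown subspace of Gaussian
inputs, \citet{leap} reach $d^{q/2}$ with a second-order U-statistic built from
Hermite tensors. These works allow more general targets than ours, and they do
not concern attributions.

\begin{table}[t]
\centering\small
\caption{Samples for recovering the $q$ features of a noisy Boolean parity.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Method & Sample size & Reference\\
\midrule
Kernel dependence maximization & $O(d^{2(q-1)}\log d)$ suffice & \citet{liuruan}\\
Reweighted kernel ridge regression & $d^{q-1+\delta}$ suffice & \citet{irkm}\\
\midrule
Shapley, absent factors set to $1$ & threshold $2\rho^{-2}\binom{d}{q-1}\log d$
 & Theorem~\ref{th:sharp}\\
Shapley, absent factors set to $1/2$ & $\omega(d^{(q-1)/2}\log d)$ suffice
 & Theorem~\ref{th:upper}\\
Any score quadratic in the labels & $(d/\log d)^{(q-1)/2}$ do not suffice
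 & Theorem~\ref{th:quadratic}\\
\bottomrule
\end{tabular}
\end{table}

We answer both questions; see Table~\ref{tab:summary}. Standard kernels are
bounded by one, so neutral-factor removal assigns an absent feature the largest
possible similarity. Each retained feature therefore shrinks the value of a
coalition, and the Shapley average is dominated by coalitions that carry little
information about interactions. We prove that the attributions then reproduce
marginal screening until $n$ is of order $d^{q-1}$. If absent factors are instead
set to a constant no larger than the mean of the kernel, order $d^{(q-1)/2}$
samples are enough at a suitable bandwidth. This halves the exponent of
\citet{irkm} for pure interactions. The modified values can be obtained by
running PKeX-Shapley on a rescaled base kernel, which changes HSIC only by a
constant factor.

Our last result shows that no further polynomial gain is available within this
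approach. It applies to all scores that are quadratic forms in the labels, with
coefficients that may depend arbitrarily on the features. It is unconditional,
and it bounds the probability of a wrong ordering directly.

\section{Background}

\paragraph{Notation.}
Let $\cD=\{1,\dots,d\}$. We observe $n$ independent copies
$(\boldsymbol{x}^{(u)},y_u)$ of a pair $(X,Y)$ with $Y\in\{\pm1\}$, and
$(X',Y')$ denotes a further independent copy. The feature matrix is $\X$, the
label vector is $\y$, the label mean is $\bar y$, and $\ty_u:=y_u-\bar y$. We
write $\|\cdot\|$ for $L^2$ and Euclidean norms, and $\|\cdot\|_\op$ for the
operator norm. Limits are taken as $d\to\infty$ and $n=n(d)\to\infty$.
Appendix~\ref{apx:proofs} contains the proofs.

\paragraph{Pure interactions.}
The coordinates of $X$ are independent with a fixed common law $P$. There is a
set $\cT\subset\cD$ of $q\ge2$ \emph{active} features such that
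\[
\E[Y\mid X]=g(X_\cT),
\]
where the fixed function $g$ integrates to zero in each of its $q$ arguments. We
put $p:=q-1$ and $m:=d-2$. The basic example is a \emph{parity},
\begin{equation}\label{eq:parity}
Y=\eta\prod_{i\in\cT}s(X_i),
\end{equation}
where $s$ takes values $\pm1$ and has mean zero under $P$, and $\eta$ is an
independent sign with mean $\rho\in(0,1]$. The parity is \emph{Boolean} if $P$ is
uniform on $\{\pm1\}$ and $s(x)=x$. It is \emph{Gaussian} if $P$ is standard
normal and $s=\mathrm{sign}$.

\paragraph{Product kernels.}
All features use one symmetric base kernel $k$, which may depend on $d$. We
assume $0\le k\le1$ and $k(x,x)=1$, as holds for the RBF, Laplacian, Cauchy and
categorical kernels. For a given pair of observations, $k_i$ denotes the value of
$k$ at their $i$th coordinates. Under $P\otimes P$, define
\[
\kappa:=\E k,\qquad \sigma^2:=\mathrm{Var}\,k,\qquad
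\psi:=(k-\kappa)/\sigma,
\]
where we assume $\sigma>0$. The values $\psi_i$ are defined like $k_i$, and
$\psi_\cA:=\prod_{i\in\cA}\psi_i$. The strength of the interaction as seen by the
kernel is
\[
\lambda:=\E[YY'\psi_\cT],\qquad |\lambda|\le1 .
\]

\paragraph{Shapley value of HSIC.}
For binary labels, centering turns any label kernel matrix into a nonnegative
multiple of $(\ty_u\ty_v)_{u,v}$, and we take the multiple to be one. Replacing
each absent factor by a \emph{removal constant} $c>0$ gives the value function
\begin{equation}\label{eq:game}
\nu_c(\cS):=\frac{c^{\,d-|\cS|}}{(n-1)^2}\sum_{u,v=1}^n\ty_u\ty_v
\prod_{i\in\cS}k\big(x_i^{(u)},x_i^{(v)}\big).
\end{equation}
For every $c$, we have $\nu_c(\emptyset)=0$, and $\nu_c(\cD)$ is the empirical
HSIC. The Shapley values
\[
\phi^c_j:=\sum_{\cS\subseteq\cD\setminus\{j\}}
\frac{|\cS|!\,(d-|\cS|-1)!}{d!}\big(\nu_c(\cS\cup\{j\})-\nu_c(\cS)\big)
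\]
therefore sum to HSIC. The attribution of \citet{pkex} is $\phi^1$. Their
algorithm, applied to the base kernel $k/c$, returns $c^{-d}\phi^c$, so all these
attributions have the same computational cost.

\section{Sample Complexity of Product-Kernel Shapley Values}

This section first reduces the comparison of two attributions to a few scalar
moments. Estimates of these moments then give both the lower bound for $c=1$ and
the improvement for smaller $c$.

\subsection{Comparing Two Features}

For $t\in[0,1]$, let
\[
\kappa_t:=(1-t)c+t\kappa,\qquad \beta_t:=\frac{t\sigma}{\kappa_t},\qquad
w:=\int_0^1\kappa_t^m\,dt,\qquad \pi(dt):=\frac{\kappa_t^m}{w}\,dt,
\]
and let $\theta_r:=\int\beta_t^r\,\pi(dt)$, so that $\theta_0=1$.

\begin{Proposition}\label{prop:difference}
For distinct features $j,\ell$, put $\cR:=\cD\setminus\{j,\ell\}$ and
\[
G:=\int\prod_{i\in\cR}(1+\beta_t\psi_i)\,\pi(dt)
=\sum_{\cA\subseteq\cR}\theta_{|\cA|}\psi_\cA .
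\]
Then, with each summand evaluated at observations $u$ and $v$,
\[
\Delta_{j\ell}:=\frac{(n-1)^2}{n\,c\,\sigma w}\big(\phi^c_j-\phi^c_\ell\big)
=\frac1n\sum_{u\ne v}\ty_u\ty_v\,(\psi_j-\psi_\ell)\,G .
\]
\end{Proposition}

The term $\cA=\emptyset$ contributes $M_j-M_\ell$, where
$M_i:=n^{-1}\sum_{u\neq v}\ty_u\ty_v\psi_i$. Ordering the features by $M_i$ is the
same as ordering them by their marginal HSIC $\nu_1(\{i\})$. Under a pure
interaction, this term contains only noise. The other terms are controlled by
\begin{equation}\label{eq:Theta}
\Theta_r^2:=\sum_{i=0}^{m-r}\binom{m-r}{i}\theta_{r+i}^2
=\iint(\beta_t\beta_{t'})^r(1+\beta_t\beta_{t'})^{m-r}\,\pi(dt)\,\pi(dt').
\end{equation}

\begin{Proposition}\label{prop:expansion}
Let $j\in\cT$ and $\ell\notin\cT$. For any sequence of base kernels and removal
constants, $M_j-M_\ell=O_\PP(1)$ and
\[
\Delta_{j\ell}=M_j-M_\ell+(n-1)\lambda\theta_p
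+O_\PP\big(\sqrt n\,\Theta_p+\sqrt d\,\Theta_1\big).
\]
\end{Proposition}

The signal must thus overcome marginal noise of order one, which requires $n$ of
order $1/\theta_p$. The removal constant decides how large $\theta_p$ can be.

\subsection{Lower Bounds for Neutral-Factor Removal}

Let $\bar\psi(x):=\E\,\psi(x,X_1)$, and let
$\psi^\circ(x,x'):=\psi(x,x')-\bar\psi(x)-\bar\psi(x')$ be the doubly centered
kernel. We call a sequence of base kernels \emph{regular} if $\sigma/(1-\kappa)$
is bounded and $\psi^\circ$ converges in $L^2(P\otimes P)$ to a nonzero limit. For
standard normal features, the RBF kernel $e^{-\gamma(x-x')^2}$ is regular
whenever $\gamma=\gamma(d)>0$ has a finite limit. This covers fixed bandwidths as
well as the scaling $\gamma\asymp1/d$ of the median heuristic; see
Appendix~\ref{apx:kernels}.

\begin{Theorem}\label{th:chance}
Let the base kernels be regular and let $n=o(d^{q-1})$. For $j\in\cT$ and
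$\ell\notin\cT$,
\[
\PP\big(\phi^1_j>\phi^1_\ell\big)\longrightarrow\tfrac12 .
\]
Moreover, with probability tending to one, $\phi^1$ and marginal HSIC put $j$ and
$\ell$ in the same order.
\end{Theorem}

Intuitively, for $c=1$ the measure $\pi$ is concentrated on
$t\lesssim1/((1-\kappa)d)$. A narrower kernel increases $\sigma$, but it moves
$\pi$ toward zero in proportion. Hence $\beta_t$ is typically $O(1/d)$, and
$\theta_p=O(d^{-p})$.

\paragraph{A sharp threshold over all bandwidths.}
On $\{\pm1\}$, the admissible base kernels are exactly
\[
k(x,x')=1-b+b\,xx',\qquad b\in(0,\tfrac12].
\]
This family contains the RBF, Laplacian and Cauchy kernels at every bandwidth, and
$b=\frac12$ is the categorical kernel.

\begin{Theorem}\label{th:sharp}
Consider the Boolean parity, fix $\varepsilon\in(0,1)$, and let
\[
n_\star:=\frac{2}{\rho^2}\binom{d}{q-1}\log d .
\]
\begin{itemize}[leftmargin=2em]
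\item[(i)] If $n\le(1-\varepsilon)n_\star$, then with probability tending to one,
simultaneously for all $b\in(0,\frac12]$, the $q$ largest entries of $\phi^1$ all
belong to inactive features.
\item[(ii)] If $n\ge(1+\varepsilon)n_\star$ and $bd\to\infty$, then with
probability tending to one, the $q$ largest entries of $\phi^1$ are exactly those
indexed by $\cT$.
\end{itemize}
\end{Theorem}

Since part~(i) holds for all $b$ at once, it applies to a bandwidth selected by
the median heuristic, by cross-validation, or with knowledge of $\cT$.

\subsection{A Square-Root Improvement}

When $c\le\kappa$, the density of $\pi$ is nondecreasing. The bandwidth then
controls $\beta_t$, which can be raised to order $d^{-1/2}$ while the noise stays
bounded.

\begin{Theorem}\label{th:upper}
Suppose that $0<c\le\kappa$, $\sigma/\kappa\asymp d^{-1/2}$, and
$\liminf\lambda>0$.
\begin{itemize}[leftmargin=2em]
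\item[(i)] If $n/d^{(q-1)/2}\to\infty$, then $\PP(\phi^c_j>\phi^c_\ell)\to1$ for
$j\in\cT$ and $\ell\notin\cT$.
\item[(ii)] For the Boolean parity, if $n/(d^{(q-1)/2}\log d)\to\infty$, then with
probability tending to one, the $q$ largest entries of $\phi^c$ are exactly those
indexed by $\cT$.
\end{itemize}
\end{Theorem}

For both Boolean and Gaussian parities, the hypotheses hold for large $d$ with
the RBF kernel, $\gamma=d^{-1/2}$ and $c=\frac12$
(Appendix~\ref{apx:kernels}). This choice uses no background sample and no
knowledge of $q$. The same kernel sequence is regular. Thus, throughout the range
\[
d^{(q-1)/2}\ll n\ll d^{q-1},
\]
PKeX-Shapley orders an active and an inactive feature at chance when given the
base kernel $k$, and consistently when given $2k$.

\paragraph{From HSIC to MMD.}
Split the observations into two samples according to their labels. \citet{pkex}
assign to a coalition $\cS$ the unbiased estimate of $\mathrm{MMD}^2$ computed from
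the features in $\cS$. Multiplying this value by $c^{d-|\cS|}$ gives the analogue
of~\eqref{eq:game}, and the separation carries over.

\begin{Proposition}\label{prop:mmd}
The limit $\frac12$ in Theorem~\ref{th:chance} and the limit $1$ in
Theorem~\ref{th:upper}(i) hold, under the same hypotheses, for the Shapley values
of the MMD value function.
\end{Proposition}

\section{The Limit of All Quadratic Scores}

One might hope to gain more from another kernel or another attribution rule. To
address all such changes together, define a \emph{quadratic score} to be a family
\[
F_i=\y^\top\bB_i(\X)\,\y,\qquad i\in\cD,
\]
where the $\bB_i$ are arbitrary measurable maps into $\mathbb{R}^{n\times n}$. They
may depend on $P$, $s$, $q$ and $\rho$, and they need not be efficiently
computable.

Empirical HSIC is a quadratic form in $\y$ for every kernel matrix built from
$\X$. Any rule that is linear in the coalition values therefore yields a
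quadratic score. Examples are Shapley, Banzhaf and leave-one-out attribution,
with product or non-product kernels, and with neutral, interventional or
observational removal applied to the kernel. The mean squared local attributions
of kernel ridge regression are also quadratic scores, provided that its
hyperparameters are chosen without the labels.

\begin{Theorem}\label{th:quadratic}
Consider any parity~\eqref{eq:parity}. Draw $\cT$ uniformly among the $q$-subsets
of $\cD$, and draw $j\in\cT$ and $\ell\notin\cT$ uniformly.
\begin{itemize}[leftmargin=2em]
\item[(i)] For $\rho\in(0,1)$ there are $\delta>0$ and $d_0$, depending only on
$q$ and $\rho$, with the following property. If $d\ge d_0$ and
$2\le n\le(d/\log d)^{(q-1)/2}$, then every quadratic score satisfies
\[
\PP(F_j>F_\ell)\le1-\delta .
\]
\item[(ii)] For $q=2$ and $\rho\in(0,1]$, every quadratic score satisfies
$\PP(F_j>F_\ell)\le\frac12+Cn/\sqrt d$, where $C$ is an absolute constant.
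\end{itemize}
\end{Theorem}

Theorem~\ref{th:upper} is therefore optimal among quadratic scores up to
logarithmic factors. For $q=2$ the ordering problem has no gap: no quadratic score
beats chance when $n\ll\sqrt d$, and $\phi^{1/2}$ is consistent when
$n\gg\sqrt d$.

A signal-to-noise calculation would not prove part~(i), because a general score
can have heavy tails. We instead condition on $\X$ and use the randomness of
$\cT$. The following proposition controls all quadratic forms at once.

\begin{Proposition}\label{prop:spectral}
Let $\mathbf W\in\{\pm1\}^{n\times m}$ be uniformly random. For each $p$-subset
$\cA$ of its columns, define a vector $\ba_\cA$, indexed by the pairs of distinct
rows, by
\[
\ba_\cA(\{u,v\}):=\prod_{i\in\cA}W_{ui}W_{vi}.
\]
Let $\bar\ba$ and $\bSigma$ be the averages over $\cA$ of $\ba_\cA$ and of
$\ba_\cA\ba_\cA^\top$. There is a constant $K_p$ such that, for large $d$ and
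$2\le n\le(d/\log d)^{p/2}$,
\[
\E\|\bar\ba\|^2\le K_p(\log d)^{-p},\qquad \E\|\bSigma\|_\op\le K_p .
\]
\end{Proposition}

Consequently, as the partners of $j$ vary, the off-diagonal part of every
normalized quadratic form has mean near zero and bounded variance. For a constant
fraction of the choices of partners, label noise then produces a wrong ordering or
a tie with constant probability.

\section{Conclusion, Limitation, and Discussion}

For pure interactions of order $q$, Shapley attribution with neutral-factor
removal has sample exponent $q-1$. A smaller removal constant and a matching
bandwidth lower the exponent to $(q-1)/2$, and no quadratic score does better.
These statements concern the exact attributions, so faster evaluation does not
affect them.

The analysis is asymptotic and assumes binary labels and independent, identically
distributed features. Theorems~\ref{th:chance}--\ref{th:upper} also assume a common
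base kernel. Theorem~\ref{th:quadratic} limits a class of methods and is not an
information-theoretic bound: exhaustive search over $q$-subsets recovers a Boolean
parity from $O(q\rho^{-2}\log d)$ samples. Procedures that adapt the kernel to the
labels also lie outside that class. For $q\ge3$, we do not know whether the
logarithmic factor in Theorem~\ref{th:quadratic}(i) can be removed, or whether its
conclusion can be strengthened to chance level.

\newpage
\appendix
\section*{Appendix}
The supporting material is arranged in four parts.
\begin{itemize}
\item \textbf{Examples of base kernels}: \S\ref{apx:kernels} checks the hypotheses
on the kernel for Boolean and Gaussian features.
\item \textbf{Standard results}: \S\ref{apx:tools} states the published results
that we use.
\item \textbf{Proofs}: \S\ref{apx:proofs} proves the statements of the main text.
\item \textbf{FAQ}: \S\ref{apx:faq} compares the results with related methods.
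\end{itemize}

\section{Examples of Base Kernels}\label{apx:kernels}

\paragraph{Boolean features.}
For $k=1-b+bxx'$ we have $\kappa=1-b$, $\sigma=b$ and $\psi=\psi^\circ=xx'$. Every
such sequence is regular, and the parity has $\lambda=\rho^2$. The RBF kernel has
$b=(1-e^{-4\gamma})/2$. Hence $\gamma=d^{-1/2}$ gives
$\sigma/\kappa\sim2d^{-1/2}$, and $\kappa\ge\frac12$ always holds.

\paragraph{Gaussian features.}
Let $k=e^{-\gamma(x-x')^2}$. If $\gamma$ has a positive finite limit, then $k$
converges in $L^2$ to an RBF kernel. That kernel is not of the form $f(x)+f(x')$,
so the sequence is regular. If $\gamma\to0$, dominated convergence gives
$(1-k)/\gamma\to(x-x')^2$ in $L^2$. Therefore
\[
1-\kappa\sim2\gamma,\qquad \sigma\sim\sqrt8\,\gamma,\qquad
\psi^\circ\to xx'/\sqrt2 ,
\]
and the sequence is again regular. Since $g$ integrates to zero in each argument,
$\psi$ may be replaced by $\psi^\circ$ in the definition of $\lambda$. Thus
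$\lambda\to2^{-q}\big(\E[g(X_\cT)\prod_{i\in\cT}X_i]\big)^2$, which equals
$\rho^2(\sqrt2/\pi)^q\,2^{-q/2}$ multiplied by one for the Gaussian parity if
$\psi^\circ$ is scaled as $xx'/2$; with the scaling $xx'/\sqrt2$ above, the limit is
\[
\lambda\to2^{-q/2}\Big(\E\Big[g(X_\cT)\prod_{i\in\cT}X_i\Big]\Big)^2 ,
\]
which is $\rho^2(\sqrt2/\pi)^q>0$ for the Gaussian parity.

\section{Standard Results}\label{apx:tools}

For a symmetric square-integrable function $f$ of two observations, write
$U(f):=\sum_{u\ne v}f(u,v)$. Let $f_1$ be the conditional expectation of $f$ given
its first observation. We call $f$ \emph{degenerate} if $f_1=0$.

\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item \emph{U-statistics} \citep[Sections 5.2.1 and 5.5.2]{serfling}. We have
\[
\mathrm{Var}\,U(f)\le4n^3\|f_1\|^2+2n^2\|f\|^2\le6n^3\|f\|^2 .
\]
If $f$ is fixed and degenerate, then $U(f)/n$ converges in law to
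$\sum_r\zeta_r(N_r^2-1)$. Here the $N_r$ are independent standard normals and the
$\zeta_r$ are the eigenvalues of $f$. The limit has no atoms if $f\neq0$.

\item \emph{Moderate deviations} \citep[Section VII.6]{feller}. If $\sqrt nZ$ is a
sum of $n$ independent uniform signs, $x\to\infty$ and $x=o(n^{1/6})$, then
$\PP(|Z|>x)=\exp(-(1+o(1))x^2/2)$.

\item \emph{Hanson--Wright inequality} \citep[Theorem 6.2.1]{vershynin}. If $\bB$
has zero diagonal and $\bxi$ is a uniform sign vector, then
$\PP(|\bxi^\top\bB\bxi|>x\|\bB\|_F)\le2e^{-x/C}$ for $x\ge1$, with $C$ absolute.

\item \emph{Matrix Bernstein inequality} \citep[Theorem 6.1.1]{tropp}. For
independent centered symmetric $N\times N$ matrices with $\|\mathbf S_i\|_\op\le R$,
\[
\E\Big\|\sum_i\mathbf S_i\Big\|_\op\le
\Big(2\Big\|\sum_i\E\mathbf S_i^2\Big\|_\op\log(2N)\Big)^{1/2}
+\tfrac13R\log(2N).
\]

\item \emph{Hypercontractivity} \citep[Chapter 10]{odonnell}. For $\rho\in(0,1)$
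there is $H_\rho<\infty$ such that $\E f^4\le H_\rho(\E f^2)^2$ for every polynomial
$f$ of degree at most two in independent signs of mean $\rho$.

\item \emph{VC inequality} \citep[Theorem 8.3.23]{vershynin}. For $m$ independent
draws from one law and a class of sets of VC dimension $V\ge1$, the expected largest
difference between empirical and true probabilities is at most $C\sqrt{V/m}$, with
$C$ absolute.
\end{enumerate}

\section{Proofs}\label{apx:proofs}

We use two observations throughout. First, the products $\psi_\cA$ are orthonormal
functions of $(X,X')$, because the $\psi_i$ are independent with mean zero and
variance one. Second, $\E Y=0$, so $\bar y=O_\PP(n^{-1/2})$, and every symmetric
$h(X,X')$ satisfies
\begin{equation}\label{eq:center}
\sum_{u\ne v}\ty_u\ty_v\,h=U(YY'h)-\bar y\,U\big((Y+Y')h\big)+\bar y^2\,U(h).
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:difference}}
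By linearity, it is enough to consider one pair $(u,v)$ and the game
$\cS\mapsto c^{d-|\cS|}\prod_{i\in\cS}k_i$. Following \citet{owen}, write the Shapley
weight of $\cS$ as $\int_0^1t^{|\cS|}(1-t)^{d-1-|\cS|}dt$. The Shapley value of $j$
in this game is then
\[
(k_j-c)\int_0^1\prod_{i\ne j}\big(c+t(k_i-c)\big)\,dt .
\]
We have
\[
(k_j-c)\big(c+t(k_\ell-c)\big)-(k_\ell-c)\big(c+t(k_j-c)\big)
=c(k_j-k_\ell)=c\sigma(\psi_j-\psi_\ell)
\]
and $c+t(k_i-c)=\kappa_t(1+\beta_t\psi_i)$. The values of $j$ and $\ell$ therefore
differ by $c\sigma w(\psi_j-\psi_\ell)G$. This vanishes for $u=v$, where
$k_j=k_\ell=1$. Summing over pairs gives the claim. \qed

\subsection*{Proof of Proposition~\ref{prop:expansion}}

\textbf{Marginal terms.} Since $q\ge2$, we have $\E[Y\mid X_j,X_\ell]=0$. The label is
binary, so $Y$, $X_j$ and $X_\ell$ are independent. Let $i\in\{j,\ell\}$ and
$\bar\psi_u:=\bar\psi(x_i^{(u)})$. These variables are centered and have variance at
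most one. Using $\sum_u\ty_u=0$ and $\ty_u^2=1+\bar y^2-2\bar y y_u$, we get
\[
\sum_{u\ne v}\ty_u\ty_v(\bar\psi_u+\bar\psi_v)=-2\sum_u\ty_u^2\bar\psi_u
=O_\PP(\sqrt n).
\]
The functions $YY'\psi_i^\circ$, $(Y+Y')\psi_i^\circ$ and $\psi_i^\circ$ are
degenerate and have norm at most two. By (F1) and~\eqref{eq:center},
\begin{equation}\label{eq:marginal}
M_j-M_\ell=\frac1nU\big(YY'(\psi_j^\circ-\psi_\ell^\circ)\big)+O_\PP(n^{-1/2})
=O_\PP(1).
\end{equation}

\textbf{Remaining terms.} Let
\[
h:=(\psi_j-\psi_\ell)(G-1)=\sum_{\emptyset\ne\cA\subseteq\cR}\theta_{|\cA|}
\big(\psi_{\cA\cup\{j\}}-\psi_{\cA\cup\{\ell\}}\big).
\]
Then $\E h=0$. Since $\binom mr\le m\binom{m-1}{r-1}$,
\[
\|h\|^2=2\sum_{r=1}^m\binom mr\theta_r^2\le2m\Theta_1^2 .
\]
If a set $\cB$ misses some $i\in\cT$, integrating over $X_i'$ gives
$\E[Y'\psi_\cB\mid X]=0$. Hence $\E[Y'h\mid X]=\E[Y'h^*\mid X]$, where
\[
h^*:=\sum_{\cT\setminus\{j\}\subseteq\cA\subseteq\cR}
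\theta_{|\cA|}\psi_{\cA\cup\{j\}},\qquad \|h^*\|=\Theta_p .
\]
By Jensen's inequality, $\|\E[Y'h\mid X]\|\le\Theta_p$. If $\cB$ strictly contains
$\cT$, then $\psi_\cB$ has a centered factor independent of all other factors and of
the labels, so $\E[YY'\psi_\cB]=0$. It follows that $\E[YY'h]=\lambda\theta_p$. Now
(F1) yields
\begin{align*}
U(YY'h)&=n(n-1)\lambda\theta_p+O_\PP\big(n^{3/2}\Theta_p+n\sqrt d\,\Theta_1\big),\\
U\big((Y+Y')h\big)&=O_\PP\big(n^2\Theta_p+n^{3/2}\sqrt d\,\Theta_1\big),\\
U(h)&=O_\PP\big(n^{3/2}\sqrt d\,\Theta_1\big).
\end{align*}
Substitute these estimates into~\eqref{eq:center} and divide by $n$. \qed

\subsection*{Proof of Theorem~\ref{th:chance}}
Put $b:=1-\kappa\in(0,1)$, so that $\kappa_t=1-tb$. For fixed $r\ge1$,
equation~\eqref{eq:Theta} becomes
\[
\Theta_r^2=\frac{\sigma^{2r}}{w^2}\int_0^1\!\!\int_0^1(tt')^r
\big[(1-tb)(1-t'b)+tt'\sigma^2\big]^{m-r}\,dt\,dt' .
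\]
As $0\le k\le1$, we have $b^2+\sigma^2=\E(1-k)^2\le b$. Also $tt'\le(t+t')/2$. The
bracket is therefore nonnegative and at most $1-(t+t')b/2$. For $m\ge2r$ this gives
\[
\Theta_r\le\frac{\sigma^r}{w}\int_0^1t^re^{-tbm/4}\,dt .
\]
Let $t_0:=\min\{1,1/(mb)\}$. The integral is $O(t_0^{r+1})$, while
$w\ge t_0(1-1/m)^m\ge t_0/4$. Regularity now implies
\[
\theta_r\le\Theta_r=O\big((\sigma t_0)^r\big)
=O\big((\sigma/(mb))^r\big)=O(d^{-r}).
\]
By Proposition~\ref{prop:expansion} and $n=o(d^p)$,
\[
\Delta_{j\ell}=M_j-M_\ell+O_\PP\big(nd^{-p}+d^{-1/2}\big)=M_j-M_\ell+o_\PP(1).
\]
In~\eqref{eq:marginal}, replace $\psi^\circ$ by its $L^2$ limit. The difference is
degenerate, so by (F1) this changes the statistic by $o_\PP(1)$. What remains is the
U-statistic of a fixed, nonzero, degenerate function of $(X_j,X_\ell,Y)$ and its
copy. Hence $M_j-M_\ell$ converges in law to a limit without atoms. The limit is
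symmetric, because exchanging $X_j$ and $X_\ell$ preserves the law of
$(X_j,X_\ell,Y)$. Both assertions follow. \qed

\subsection*{Proof of Theorem~\ref{th:sharp}}

\textbf{Weights.} Here $\psi_i=X_iX_i'$ does not depend on $b$. Substituting $z=tb$
gives
\begin{equation}\label{eq:beta}
\theta_r=\frac{\int_0^bz^r(1-z)^{m-r}dz}{\int_0^b(1-z)^mdz}
=\binom mr^{-1}\frac{\PP(B_r\le b)}{\PP(B_0\le b)},
\end{equation}
where $B_0\le\dots\le B_m$ are the order statistics of $m+1$ independent uniform
variables on $[0,1]$. Thus $\theta_r\le\binom mr^{-1}$. Since $z\le\frac12$, we also
have $\theta_m\le\theta_1\le1/m$. Define $\bar\theta_r:=\binom mr^{-1}$ for $r<m$ and
$\bar\theta_m:=1/m$. Then $\theta_r\le\bar\theta_r$ for all $b$, and
\begin{equation}\label{eq:sum}
\sum_{r=1}^m\bar\theta_r\binom mr^{1/2}
\le\frac1m+\frac2{\sqrt m}+2\binom m2^{-1/2}+m\binom m3^{-1/2}=O(d^{-1/2}).
\end{equation}

\textbf{An expansion uniform in $b$.} Fix $j\in\cT$ and $\ell\notin\cT$. For
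$1\le r\le m$, let
\[
h_r:=(\psi_j-\psi_\ell)\sum_{\cA\subseteq\cR,\ |\cA|=r}\psi_\cA .
\]
Orthogonality of the Boolean characters gives
\[
\|h_r\|^2=2\binom mr,\qquad \E h_r=0,\qquad
\E[Y'h_r\mid X]=\mathbf 1_{r=p}\;\rho\prod_{i\in\cT}X_i .
\]
In particular, $\E[(Y+Y')h_r]=0$ and $\E[YY'h_r]=\rho^2\mathbf 1_{r=p}$. Set
\[
\chi_r:=\frac{|U(YY'h_r)-n(n-1)\rho^2\mathbf 1_{r=p}|}{n}
+\frac{|U((Y+Y')h_r)|}{n^{3/2}}+\frac{|U(h_r)|}{n^2}.
\]
By (F1), $\|\chi_r\|\le C\big(\binom mr^{1/2}+\sqrt n\,\mathbf 1_{r=p}\big)$ with $C$
absolute. The variable $\Xi_{j\ell}:=\sum_r\bar\theta_r\chi_r$ does not depend on
$b$, and~\eqref{eq:sum} gives $\|\Xi_{j\ell}\|=O(d^{-1/2}+\sqrt n\,d^{-p})$.

Let $Z_i:=n^{-1/2}\sum_u\ty_ux_i^{(u)}$, so that $M_j-M_\ell=Z_j^2-Z_\ell^2$. By
Proposition~\ref{prop:difference} and~\eqref{eq:center}, for every $b$,
\[
\big|\Delta_{j\ell}-Z_j^2+Z_\ell^2-(n-1)\rho^2\theta_p\big|
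\le(1+\sqrt n\,|\bar y|)^2\,\Xi_{j\ell}.
\]
Put $\tau:=n\rho^2/\binom mp$. There are at most $qd$ pairs $(j,\ell)$, so
\[
\E\max_{j,\ell}\Xi_{j\ell}^2=O(1+nd^{1-2p})=O(1+\tau).
\]
Next, let $Z_i':=n^{-1/2}\sum_uy_ux_i^{(u)}$. Then
$\max_i|Z_i-Z_i'|\le\sqrt n\,|\bar y|=O_\PP(1)$. Each $Z_i'$ is a normalized sum of
independent uniform signs, and the $Z_\ell'$ with $\ell\notin\cT$ are mutually
independent. In particular $\max_{j\in\cT}Z_j^2=O_\PP(1)$, and we obtain
\begin{equation}\label{eq:uniform}
\sup_b\ \max_{j\in\cT,\ \ell\notin\cT}
\big|\Delta_{j\ell}+Z_\ell^2-(n-1)\rho^2\theta_p\big|=O_\PP(1+\sqrt\tau).
\end{equation}

\textbf{Extremes.} If $n\ge d$, then by (F2), for each fixed $x>0$, the number of
inactive $\ell$ with $(Z'_\ell)^2>x\log d$ is binomial with mean $d^{1-x/2+o(1)}$.
Hence each of the $q$ largest values of $Z_\ell^2$, $\ell\notin\cT$, equals
$(2+o_\PP(1))\log d$. If we only know that $n\to\infty$, these $q$ values still tend
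to infinity in probability, by the central limit theorem and independence.

\textbf{Part (i).} For all $b$ we have $(n-1)\rho^2\theta_p\le\tau$. Passing to
subsequences, we may assume that $\tau$ is bounded or that $\tau\to\infty$. Consider
the $q$ inactive features with the largest $Z_\ell^2$. If $\tau$ is bounded, their
values $Z_\ell^2$ diverge while the error in~\eqref{eq:uniform} is $O_\PP(1)$. If
$\tau\to\infty$, then eventually $n\ge d$ and $\tau\le(2-\varepsilon)\log d$, and the
error is $O_\PP(\sqrt{\log d})$. In both cases, with probability tending to one,
$\Delta_{j\ell}<0$ for these $q$ features $\ell$, all $j\in\cT$ and all $b$.

\textbf{Part (ii).} Since $\E B_p=(p+1)/d$ and $bd\to\infty$, Markov's inequality
and~\eqref{eq:beta} give $(n-1)\rho^2\theta_p=(1-o(1))\tau$. Eventually $n\ge d$ and
$\tau\ge(2+\varepsilon)\log d$. By~\eqref{eq:uniform},
\[
\min_{j\in\cT,\ \ell\notin\cT}\Delta_{j\ell}
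\ge(1-o_\PP(1))\tau-(2+o_\PP(1))\log d ,
\]
which is positive with probability tending to one. \qed

\subsection*{Proof of Theorem~\ref{th:upper}}

\textbf{Part (i).} Put $\bar\beta:=\sigma/\kappa\asymp d^{-1/2}$. Since $c\le\kappa$,
we have $t\kappa\le\kappa_t\le\kappa$, and so $t\bar\beta\le\beta_t\le\bar\beta$. The
density of $\pi$ is nondecreasing, which implies $\int t^p\,\pi(dt)\ge1/(p+1)$.
Together with~\eqref{eq:Theta}, this gives, for fixed $r$,
\[
\theta_p\ge\bar\beta^p/q,\qquad
\Theta_r\le\bar\beta^re^{m\bar\beta^2/2}=O(d^{-r/2}).
\]
Proposition~\ref{prop:expansion} and $nd^{-p/2}\to\infty$ now yield
\begin{equation}\label{eq:signal}
\Delta_{j\ell}=(n-1)\lambda\theta_p+O_\PP\big(1+\sqrt n\,d^{-p/2}\big)
=(1+o_\PP(1))\,n\lambda\theta_p ,
\end{equation}
where $n\lambda\theta_p\asymp nd^{-p/2}$. This proves (i).

\textbf{Part (ii).} Fix an inactive feature $\ell_0$. We have
$\Delta_{j\ell}=\Delta_{j\ell_0}+\Delta_{\ell_0\ell}$. In view of~\eqref{eq:signal}, it
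suffices to show that $\max_\ell|\Delta_{\ell_0\ell}|=O_\PP(\log d)$, where $\ell$
ranges over the other inactive features. By Proposition~\ref{prop:difference},
\[
\Delta_{\ell_0\ell}=\X_{\ell_0}^\top\bB^{(\ell)}\X_{\ell_0}
-\X_\ell^\top\bB^{(\ell)}\X_\ell ,
\]
where $\X_i$ is the $i$th column of $\X$. The matrix $\bB^{(\ell)}$ has zero diagonal
and off-diagonal entries $\ty_u\ty_vG/n$, with $G$ formed from the features outside
$\{\ell_0,\ell\}$. It is therefore independent of the uniform sign vectors
$\X_{\ell_0}$ and $\X_\ell$. By (F3) and a union bound, there is an absolute constant
$C'$ such that, with probability tending to one,
$|\Delta_{\ell_0\ell}|\le C'\|\bB^{(\ell)}\|_F\log d$ for all $\ell$.

It remains to bound the Frobenius norms. Let $\Psi:=\sum_{i\in\cD}\psi_i$. Since
$\bar\beta\le1$ and $0\le1+\beta_t\psi_i\le e^{\beta_t\psi_i}$, we have
$0\le G\le e^{\bar\beta|\Psi|+2}$. This bound does not depend on $\ell$. Using
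$|\ty_u|\le2$, we conclude that
\[
\E\max_\ell\|\bB^{(\ell)}\|_F^2\le16e^4\,\E e^{2\bar\beta|\Psi|}
\le32e^4e^{2\bar\beta^2d}=O(1). \qed
\]

\subsection*{Proof of Proposition~\ref{prop:mmd}}
Let $n_+$ and $n_-$ be the class sizes. Both are $(\frac12+o_\PP(1))n$. The unbiased
MMD estimate is a weighted sum over ordered pairs $u\neq v$. The weight is
$1/(n_\pm(n_\pm-1))$ within a class and $-1/(n_+n_-)$ across classes. Also,
$\ty_u=2n_-/n$ on the positive class and $\ty_u=-2n_+/n$ on the negative class. After
multiplication by $(2n_+n_-/n)^2$, the weights become
\[
\ty_u\ty_v+\epsilon_+\mathbf 1_{y_u=y_v=1}+\epsilon_-\mathbf 1_{y_u=y_v=-1},
\qquad \epsilon_\pm=O_\PP(1/n).
\]
By the proof of Proposition~\ref{prop:difference}, the difference of the two MMD
attributions is thus a positive multiple of
\[
\Delta_{j\ell}+\frac{\epsilon_+U(f_+)+\epsilon_-U(f_-)}{n},\qquad
f_\pm:=\tfrac14(1\pm Y)(1\pm Y')(\psi_j-\psi_\ell)G .
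\]
The proof of Proposition~\ref{prop:expansion} shows that $|\E f_\pm|\le\Theta_p$ and
$\|f_\pm\|^2\le2+2m\Theta_1^2$. Under the hypotheses of either theorem,
$\Theta_p\to0$ and $m\Theta_1^2=O(1)$. By (F1), the added term is
$O_\PP(\Theta_p+n^{-1/2})=o_\PP(1)$. It changes neither limit, since $\Delta_{j\ell}$
has an atomless limit law in one case and diverges in the other. \qed

\subsection*{Proof of Proposition~\ref{prop:spectral}}
Let $N:=\binom n2\le(d/\log d)^p$. For a fixed pair $e$, the variables $\ba_\cA(e)$
are orthonormal as $\cA$ varies. Hence $\E\|\bar\ba\|^2=N/\binom mp$, which proves the
first bound.

For the second, let $m_0:=\lfloor m/p\rfloor$, and choose disjoint blocks
$\cB_1,\dots,\cB_p$ of $m_0$ columns uniformly at random. Picking one column uniformly
from each block produces a uniform $p$-subset. Thus $\bSigma$ is the average, over the
choice of blocks, of
\[
\bSigma':=m_0^{-p}\sum_{i_1\in\cB_1,\dots,i_p\in\cB_p}
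\ba_{\{i_1,\dots,i_p\}}\ba_{\{i_1,\dots,i_p\}}^\top .
\]
By convexity of the norm and exchangeability of the columns, it suffices to bound
$\E\|\bSigma'\|_\op$ for fixed blocks.

Let $\bD_i$ be the $N\times N$ diagonal matrix with entry $W_{ui}W_{vi}$ at
$\{u,v\}$. Define
\[
\bC_0:=\mathbf 1\mathbf 1^\top-\mathbf I,\qquad
\bC_r:=\sum_{i\in\cB_r}\bD_i\bC_{r-1}\bD_i\quad(1\le r\le p).
\]
Then $\bSigma'=\mathbf I+m_0^{-p}\bC_p$, and every $\bC_r$ has zero diagonal. For
distinct pairs $e,e'$, the product $(\bD_i)_{ee}(\bD_i)_{e'e'}$ is a uniform sign. So
$(\bC_r)_{ee'}$ equals $(\bC_{r-1})_{ee'}$ times a sum of $m_0$ independent uniform
signs, and these sums are independent of $\bC_{r-1}$. Put $L:=\log(2N^2)$, and let
$\|\cdot\|_{\max}$ denote the largest absolute entry. The sub-Gaussian maximal
inequality and induction give
\[
\E\|\bC_r\|_{\max}\le(2m_0L)^{r/2}.
\]
For any fixed matrix $\bB$, the mean of $\bD_i\bB\bD_i$ is the diagonal part of $\bB$.
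Given $\bC_{r-1}$, the summands of $\bC_r$ are therefore independent and centered, and
each has operator norm $\|\bC_{r-1}\|_\op$. Their expected squares add up to $m_0$
times the diagonal part of $\bC_{r-1}^2$. This sum has norm at most
$m_0N\|\bC_{r-1}\|_{\max}^2$. Applying (F4) conditionally, we get
\[
\E\|\bC_r\|_\op\le\sqrt N\,(2m_0L)^{r/2}+L\,\E\|\bC_{r-1}\|_\op .
\]
We have $\|\bC_0\|_\op\le N$ and $L=O(\log d)$, so $L\le2m_0$ for large $d$. Iterating
gives
\[
\E\|\bC_p\|_\op\le p\sqrt N\,(2m_0L)^{p/2}+L^pN=O(d^p).
\]
Since $m_0\asymp d$, the claim follows. \qed

\subsection*{Proof of Theorem~\ref{th:quadratic}}
We generate the model in the following order. Draw $\X$, then a uniform ordered pair
$(j,\ell)$ of distinct features, then a uniform $p$-subset $\cA$ of
$\cR=\cD\setminus\{j,\ell\}$, and finally the noise signs $\eta_u$. Set
$\cT=\cA\cup\{j\}$ and $W_{ui}:=s(x_i^{(u)})$. The $W_{ui}$ are independent uniform
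signs, and
\[
y_u=\eta_uW_{uj}\prod_{i\in\cA}W_{ui}.
\]

\textbf{Part (i).} Form $\ba_\cA$, $\bar\ba$ and $\bSigma$ from the columns in $\cR$.
Since $y_u^2=1$, we can write
\begin{equation}\label{eq:quad}
F_j-F_\ell=\alpha_0+\sum_{e=\{u,v\}}\alpha_e\,\ba_\cA(e)\,\eta_u\eta_v ,
\end{equation}
where $\alpha_0=\mathrm{tr}(\bB_j-\bB_\ell)$. The vector $\balpha=(\alpha_e)$ absorbs
the signs $W_{uj}W_{vj}$ and depends only on $(\X,j,\ell)$. Let
\[
\epsilon_0:=\frac{1-\rho^2}{4\sqrt{H_\rho}},\qquad
\mathcal G:=\big\{\|\bar\ba\|\le\epsilon_0/2,\ \|\bSigma\|_\op\le4K_p\big\}.
\]

\emph{Step 1: the features.} By Proposition~\ref{prop:spectral} and Markov's
inequality, $\PP(\mathcal G)\ge\frac12$ for large $d$. Exchanging $j$ and $\ell$
preserves $\mathcal G$ and changes the sign of $\alpha_0$. Hence
$\PP(\mathcal G\cap\{\alpha_0\le0\})\ge\frac14$. Fix $(\X,j,\ell)$ in this event. If
$\balpha=0$, then $F_j\le F_\ell$ surely. Otherwise, divide~\eqref{eq:quad} by
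$\|\balpha\|$, so that we may assume $\|\balpha\|=1$.

\emph{Step 2: the partners of $j$.} Over the choice of $\cA$, the variable
$\langle\balpha,\ba_\cA\rangle$ has mean at most $\epsilon_0/2$ and variance at most
$4K_p$. Cantelli's inequality gives
\[
\PP_\cA\big(\langle\balpha,\ba_\cA\rangle\le\epsilon_0\big)
\ge\frac{\epsilon_0^2}{16K_p+\epsilon_0^2}.
\]
Fix such a set $\cA$.

\emph{Step 3: the noise.} Over the $\eta_u$, the mean of~\eqref{eq:quad} is
$\alpha_0+\rho^2\langle\balpha,\ba_\cA\rangle\le\epsilon_0$. Let $f$ be the right side
of~\eqref{eq:quad} minus its mean. Write $\eta_u=\rho+\sqrt{1-\rho^2}\,\eta'_u$, where
the $\eta_u'$ are independent with mean zero and variance one. The coefficient of
$\eta_u'\eta_v'$ in $f$ is $\pm(1-\rho^2)\alpha_{\{u,v\}}$, so $\|f\|\ge1-\rho^2$. By
H\"older's inequality and (F5),
\[
\E|f|\ge\frac{\|f\|^3}{(\E f^4)^{1/2}}\ge\frac{\|f\|}{\sqrt{H_\rho}} .
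\]
Since $f$ is centered, its negative part satisfies
$\E f_-=\frac12\E|f|\ge2\epsilon_0$. The Paley--Zygmund inequality gives
\[
\PP(f\le-\epsilon_0)\ge\PP\big(f_-\ge\tfrac12\E f_-\big)
\ge\frac{(\E f_-)^2}{4\|f\|^2}\ge\frac1{16H_\rho}.
\]
On this event $F_j\le F_\ell$. The three steps together prove (i), with
\[
\delta=\frac{\epsilon_0^2}{64H_\rho\,(16K_p+\epsilon_0^2)} .
\]

\textbf{Part (ii).} Now $\cA=\{i\}$. Condition on $j$, $\ell$, the noise and the $j$th
column. The $m$ possible label vectors $(\eta_uW_{uj}W_{ui})_u$, $i\in\cR$, are then
independent and uniform on $\{\pm1\}^n$. The sets $\{\y:\y^\top\bB\y>0\}$ are
homogeneous halfspaces in $\y\y^\top$, so they form a class of VC dimension at most
$n^2$. The bound (F6) is uniform over this class. It therefore applies to the
data-dependent matrix $\bB_j(\X)-\bB_\ell(\X)$, and gives
\[
\PP(F_j>F_\ell)\le\PP\big(\bxi^\top(\bB_j(\X)-\bB_\ell(\X))\bxi>0\big)
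+\frac{Cn}{\sqrt m},
\]
where $\bxi$ is a uniform sign vector independent of $(\X,j,\ell)$. Exchanging $j$ and
$\ell$ shows that the probability on the right is at most $\frac12$. \qed

\section{FAQ}\label{apx:faq}

\subsection*{How Do the Lower Bounds Differ from Known Limitations of HSIC?}
\citet{zhushao} show that, with bandwidths on the scale of the pairwise distances,
high-dimensional HSIC reduces to a sum of componentwise covariances.
\citet{liuruan2} show that maximizing population HSIC can omit relevant features.
Theorems~\ref{th:chance} and~\ref{th:sharp} concern the attribution step and hold at
narrow bandwidths too. Theorem~\ref{th:upper} shows that the same coalition values
$\nu_1(\cS)$, reweighted by $c^{d-|\cS|}$, do contain the required information.

\subsection*{How Does the Rescaled Game Relate to Earlier Constructions?}
Both ends of the range $0<c\le\kappa$ have precedents. For $c=\kappa$ and Boolean
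features, $k/c$ is an ANOVA kernel, and $\phi^c$ is proportional to the empirical
HSIC--Shapley effect of \citet{daveiga}. As $c\to0$, the ordering approaches that of
leave-one-out HSIC, the first step of the backward elimination of \citet{song}. The
principle that a second-order U-statistic can gain a square root in sample size also
underlies \citet{leap}. What is new here is the sample analysis of these
attributions, the bandwidth scale at which they reach the exponent $(q-1)/2$ for all
$q$, and the lower bounds.

\end{document}
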